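\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{Spectrum and Minimax Regret of the Tanimoto Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian processes with the Tanimoto (Jaccard, or min--max) kernel are a common
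model for Bayesian optimization over molecular fingerprints. Their regret
guarantees depend on the maximum information gain $\gamma_T$, which to our
knowledge has not been determined for this kernel. We determine it, together
with the minimax regret $R_T$ over the unit ball of the kernel's Hilbert space.

For binary or count fingerprints of length $d$ and total count at most
$k=d^{o(1)}$, we obtain exact constants. If $J<k$ is fixed and
$d^{J+\eta}\le T\le d^{J+1-\eta}$, then, with unit noise variance,
\[
  \gamma_T\sim\frac T2\log(1+\rho),\qquad
  R_T\sim T\sqrt\rho,\qquad
  \rho=\prod_{l=1}^J\frac{k-l}{2k-l}.
\]
On the full Boolean cube, our bounds match up to absolute constants for
$\log T\le d^{1/3}$ and up to powers of $\log T$ for all $T$. In particular,
optimization to a fixed accuracy $\varepsilon$ takes
$d^{2\log_2(1/\varepsilon)+O(1)}$ evaluations.

For real-valued fingerprints on a compact domain that avoids the origin, we
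prove that the Hilbert space is the Sobolev space of dominating mixed smoothness
one. In fixed dimension this gives $\gamma_T=\Theta(\sqrt T\log^{d-1}T)$ and
$R_T=\widetilde\Theta(T^{3/4})$. The proofs rest on explicit expansions of the
MinHash collision probability.
\end{abstract}

\section{Introduction}

A molecular fingerprint records which of $d$ substructures occur in a molecule,
or how often they occur \citep{rogers2010}. The Tanimoto kernel compares two
fingerprints by dividing the mass of their coordinatewise minimum by the mass of
their coordinatewise maximum \citep{ralaivola2005}. Gaussian processes with this
kernel are widely used to choose which molecule to evaluate next
\citep{griffiths2023,tripp2024}.

The theory of kernel bandits bounds the regret of such procedures through the
maximum information gain $\gamma_T$ \citep{srinivas2010}. This quantity is well
understood for linear, squared-exponential, and Mat\'ern kernels. The Tanimoto
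kernel is neither stationary nor differentiable, and recent work uses it while
noting that it falls outside the accompanying theory \citep{qing2026}. On binary
fingerprints it has full rank $2^d-1$, so the generic estimate is only
$\gamma_T=O(\min\{T,2^d\log T\})$. This leaves the cost of optimization
undetermined between polynomial and exponential in $d$. For real-valued
fingerprints, it does not even give sublinear regret.

We resolve these questions in three steps. First, we diagonalize the kernel on
the binary fingerprints of each fixed weight $k$. The calculation starts from an
exact expansion in which the $i$th term describes interactions among $i$
substructures. Interactions of order greater than $J$ carry the fraction
\begin{equation}\label{eq:rho}
  \rho_{k,J}=\prod_{l=1}^J\frac{k-l}{2k-l}\quad(0\le J<k),
  \qquad \rho_{k,J}=0\quad(J\ge k)
\end{equation}
of the prior variance. This fraction is nondecreasing in $k$ and tends to
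$2^{-J}$.

Second, we turn the spectrum into matching bounds in high dimension. For sparse
fingerprints, the minimax regret per round is a step function of
$\log T/\log d$, and its $J$th step has height exactly $\sqrt{\rho_{k,J}}$ in
the limit. For large $k$, multiplying the budget by $d$ therefore divides the
regret per round by $\sqrt2$. We also obtain exact constants for information
gain and regression. On the full cube, we determine information gain and regret
at every horizon up to logarithmic factors, and up to constants when
$\log T\le d^{1/3}$. Thus $d^{O(\log(1/\varepsilon))}$ evaluations suffice for
accuracy $\varepsilon$, and no bound polynomial in $d$ and $1/\varepsilon$ is
possible.

Third, we identify the function space for real-valued fingerprints. Away from
the origin, the Tanimoto kernel is equivalent to a Brownian-sheet covariance.
The regret exponent is consequently $3/4$ in every fixed dimension, and the
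dimension affects only logarithmic factors and constants.

All of these results concern the number of noisy evaluations in the worst case.
Our algorithms maximize acquisition functions over the domain, and we make no
claim about their running time.

\section{Setup and kernel background}

For $x\in\R_+^d$, write $|x|=\sum_ix_i$. Let $\wedge$ and $\vee$ denote the
coordinatewise minimum and maximum. On a domain
$\cX\subseteq\R_+^d\setminus\{0\}$, the Tanimoto kernel is
\[
  K(x,y)=\frac{|x\wedge y|}{|x\vee y|}.
\]
Binary vectors are identified with subsets of $[d]$, and $\cS_k$ denotes the
family of $k$-element subsets. We write $\N=\{0,1,\ldots\}$. Let $\cH_K$ be the
reproducing kernel Hilbert space (RKHS) of $K$ on $\cX$. Since $K(x,x)=1$, we
have $|f(x)|\le\|f\|_K$.

The unknown function satisfies $\|f\|_K\le B$. A query at $x_t$ returns
$f(x_t)+\xi_t$, where the $\xi_t$ are independent $N(0,\sigma^2)$ variables. A
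possibly randomized algorithm makes $T$ adaptive queries and recommends a point
$\widehat x$. The minimax simple and cumulative regrets are
\[
  r_T=\inf_{\mathrm{alg}}\sup_{\|f\|_K\le B}
       \E\bigl[\sup f-f(\widehat x)\bigr],
  \qquad
  R_T=\inf_{\mathrm{alg}}\sup_{\|f\|_K\le B}
       \E\sum_{t=1}^T\bigl[\sup f-f(x_t)\bigr].
\]
Recommending a uniformly random query shows that $Tr_T\le R_T$. The minimax
regression risk under the worst fixed design is
\[
  \cE_n=\sup_{x_1,\ldots,x_n}\ \inf_{\widehat f}\ \sup_{\|f\|_K\le B}
  \E\,\frac1n\sum_{t=1}^n\bigl(\widehat f(x_t)-f(x_t)\bigr)^2.
\]
With $G$ the Gram matrix of $x_1,\ldots,x_T$, the maximum information gain is
\[
  \gamma_T(\lambda)=\sup_{x_1,\ldots,x_T}\tfrac12\log\det(I+G/\lambda),
  \qquad \gamma_T=\gamma_T(\sigma^2).
\]
Designs may repeat points. Logarithms are natural unless a base is shown, and
$a\asymp b$ means that $a/b$ lies between positive constants.

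Three standard results are used without proof. For kernels, $P\preceq K$ means
that $K-P$ is positive semidefinite.

\emph{Comparison of kernels} \citep{aronszajn1950}. If $0\preceq P\preceq K$,
then $\cH_P\subseteq\cH_K$ and $\|f\|_K\le\|f\|_P$. Conversely,
$\cH_P\subseteq\cH_K$ implies $P\preceq CK$ for some $C$. Restricting a kernel
to a subset restricts the functions in its RKHS. A product of kernels in
separate variables has the tensor product of their spaces as its RKHS.

\emph{The Johnson scheme} \citep{godsil2016}. The space $\R^{\cS_k}$ is an
orthogonal sum of subspaces $V_{k,j}$, $0\le j\le\min\{k,d-k\}$, of dimensions
\begin{equation}\label{eq:mult}
  m_j=\binom dj-\binom d{j-1}=\binom dj\frac{d-2j+1}{d-j+1}.
\end{equation}
Each is irreducible under permutations of $[d]$, and $V_{k,j}\cong V_{k',j'}$
exactly when $j=j'$. For $0\le i\le k$, the matrix with entries
$\binom{|A\cap A'|}{i}$ acts on $V_{k,j}$ as the scalar
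\begin{equation}\label{eq:johnson}
  \binom{k-j}{i-j}\binom{d-i-j}{k-i},
\end{equation}
which is zero for $i<j$.

\emph{Pinsker's bound} \citep{pinsker1980,wasserman2006}. Given one observation
from $N(\theta,v I_p)$ with $\|\theta\|_2^2\le pv$, the minimax squared error
for estimating $\theta$ is $(\frac12-o(1))pv$ as $p\to\infty$.

\section{Related work}

\paragraph{The Tanimoto kernel.}
\citet{gower1971} proved positive semidefiniteness on binary vectors, and
\citet{bouchard2013} proved strict positive definiteness. The kernel is the
collision probability of MinHash \citep{broder1997}. \citet{zhang2026} combined
the MinHash Gram representation with Boolean M\"obius inversion to give a finite
proof of full rank. Lemma~\ref{lem:expansion} uses these two tools
quantitatively. \citet{tripp2023} constructed random features for the kernel and
expanded its dot-product extension in a geometric series. That series has
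diagonal tails $2^{-J}$ and could also be used for our upper bound on the full
cube. Our lower bounds and the constants $\rho_{k,J}$ use the finer expansion
given here. We know of no earlier determination of the information gain or
minimax regret of this kernel.

\paragraph{Kernel bandits.}
Regret bounds in terms of $\gamma_T$ were developed by \citet{srinivas2010} and
\citet{valko2013}. \citet{vakili2021a} bounded $\gamma_T$ by separating a
finite-rank part of the kernel. Maximum-variance sampling and its use in phased
elimination were analyzed by \citet{vakili2021b} and \citet{li2022}.
\citet{scarlett2017} proved lower bounds for stationary kernels by hiding a bump
function, and \citet{ma2026} give a general
$\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound. We therefore claim no novelty
for the relation between $R_T$ and $\sqrt{T\gamma_T}$ up to logarithms. Our
contribution is to evaluate both quantities, uniformly in $d$ on the cube and
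with exact constants for sparse fingerprints.

\paragraph{High dimension and mixed smoothness.}
Staircase learning curves are known for inner-product kernels on spheres
\citep{ghorbani2021}, and \citet{lu2024} studied exact regression constants in
that setting. Our staircase also covers adaptive queries and fingerprints of
different weights. Hyperbolic crosses are the classical approximation tool for
mixed smoothness \citep{dung2018}, and regression rates in tensor-product
Sobolev spaces are known \citep{lin2000}. The new step in
Section~\ref{sec:real} is the identification of $\cH_K$ with such a space.

\section{Exact spectrum on binary fingerprints}

\begin{lemma}[Interaction expansion]\label{lem:expansion}
For nonempty finite sets $A$ and $A'$,
\begin{equation}\label{eq:expansion}
  K(A,A')=\sum_{i\ge1}K_i(A,A'),\qquad
  K_i(A,A')=\binom{|A\cap A'|}{i}\Big/\binom{|A|+|A'|-1}{i},
\end{equation}
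where $K_i(A,A')=0$ for $i>|A\cap A'|$. Each $K_i$ is positive semidefinite. On
the sets of size at most $k$ in an $N$-element ground set, its rank is at most
$k\binom Ni$. Finally,
\[
  \sum_{i>J}K_i(A,A)=\rho_{|A|,J}\le2^{-J}.
\]
\end{lemma}

\noindent
Appendix~\ref{app:spectrum} derives this from the MinHash identity. The
reciprocal binomial coefficients in~\eqref{eq:expansion} are the M\"obius
coefficients of $K$, viewed as a function of $A\cap A'$ with the two sizes held
fixed.

\begin{theorem}[Spectrum at fixed weight]\label{thm:spectrum}
Let $1\le k\le d$. The Gram matrix of $K$ on $\cS_k$ acts on $V_{k,j}$ as
\begin{equation}\label{eq:theta}
  \theta_{k,j}=\sum_{i=\max\{j,1\}}^k
  \binom{k-j}{i-j}\binom{d-i-j}{k-i}\Big/\binom{2k-1}{i}>0.
\end{equation}
Let $\tau_{k,j}=m_j\theta_{k,j}/\binom dk$ be the fraction of the trace carried
by $V_{k,j}$. For $1\le j\le\min\{k,d-k\}$,
\begin{equation}\label{eq:tau}
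  (\rho_{k,j-1}-\rho_{k,j})\Bigl(1-\frac{k}{d-j+1}\Bigr)^j
  \le\tau_{k,j}\le\rho_{k,j-1}.
\end{equation}
\end{theorem}

\noindent\emph{Proof sketch.}
On $\cS_k$, the denominators in~\eqref{eq:expansion} are constant,
so~\eqref{eq:johnson} diagonalizes every term. Retaining only $i=j$ gives the
lower bound. Terms with $i<j$ vanish on $V_{k,j}$, which gives the upper bound.
See Appendix~\ref{app:spectrum} for the calculation.

\medskip
For $1\le j\le d/2$, we write $\tau_j^\star=\max_{j\le k\le d-j}\tau_{k,j}$.

\section{Spectral certificates for learning}

A \emph{$(D,\rho)$-splitting} of $K$ is a pair of positive semidefinite kernels
$K',K''$ such that
\[
  K\preceq K'+K'',\qquad \operatorname{rank}K'\le D,\qquad
  K''(x,x)\le\rho\quad\text{for all }x\in\cX.
\]
Let $\Gamma(t)$ be the infimum of $D+t\rho$ over all splittings. The choice
$K''=K$ gives $\Gamma(t)\le t$.

\begin{proposition}[Upper bounds]\label{prop:upper}
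Suppose that $K$ has a $(D,\rho)$-splitting.
\begin{enumerate}
\item[(i)] For every $\lambda>0$,
\[
  \gamma_T(\lambda)\le\frac D2\log\Bigl(1+\frac T\lambda\Bigr)
   +\frac T2\log\Bigl(1+\frac\rho\lambda\Bigr),
  \qquad
  \gamma_T(\lambda)\le\frac12\int_0^{T/\lambda}\frac{\Gamma(t)}t\,dt.
\]
\item[(ii)] $\cE_n\le\frac{B\sigma}2\sqrt{\rho/n}+\sigma^2D/n$.
\item[(iii)] If $\cX$ is finite, $B=\sigma=1$, and $\beta=1+\log(|\cX|T)$, then
$R_T\le C\sqrt{T\beta\gamma_T(\beta)}$ for an absolute constant $C$.
\item[(iv)] If $\cX$ is finite and $n,\lambda,L$ are positive integers, then
\[
  r_{n+L\lambda}\le
  B\sqrt{\frac{2(\lambda+1)\gamma_n(\lambda)}{n}}
  +B\sqrt{\frac2L}
  +2\sigma\sqrt{\frac{2\log(2L|\cX|^L)}{\lambda}}.
\]
\end{enumerate}
\end{proposition}

\noindent
Parts (i)--(iii) adapt standard arguments. Part (iv) supplies the exact regret
constant. Maximizing a uniformly accurate estimate pays the estimation error
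twice, once at the true maximizer and once at the recommendation. We remove the
second payment by repeatedly querying the current recommendation. The norm
constraint allows only a bounded number of large corrections.

\medskip
An \emph{$(m,\tau)$-needle family}, for real $m,\tau>0$, consists of a kernel
$0\preceq P\preceq K$ and a probability measure $\mu$ on $\cX$ such that
\begin{equation}\label{eq:needle}
  P(z,z)=\tau\ \text{ on the support of }\mu,\qquad
  \E_{z\sim\mu}P(x,z)^2\le\frac{\tau^2}m\ \text{ for every }x\in\cX.
\end{equation}
The second condition covers all of $\cX$ because an algorithm may query outside
the support of $\mu$.

\begin{proposition}[Lower bounds]\label{prop:lower}
Suppose that $K$ has an $(m,\tau)$-needle family.
\begin{enumerate}
\item[(i)] $\gamma_T\ge\frac T2\log(1+\tau/\sigma^2)-T^2\tau^2/(4\sigma^4m)$.
\item[(ii)] For $0<b\le B$,
$\ r_T\ge b\sqrt\tau\bigl(1-m^{-1/2}-\frac{b}{2\sigma}\sqrt{T\tau/m}\bigr)$.
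\item[(iii)] If $B=\sigma=1$ and $m\ge2$, then, for an absolute $c>0$,
\[
  \gamma_T\ge c\min\{m,T\tau\},\qquad r_T\ge c\sqrt{\min\{m,T\tau\}/T}.
\]
\item[(iv)] Let $0<\delta<1$, and let the integer $N$ satisfy
$N\le\delta^2m/2$ and $\sigma^2N^2\le(1-\delta)B^2\tau n$. As $N\to\infty$ and
$n/N\to\infty$,
\[
  \cE_n\ge\Bigl(\frac12-o(1)\Bigr)\Bigl(1-\frac N{\delta^2m}\Bigr)
  \frac{\sigma^2N}n.
\]
\end{enumerate}
\end{proposition}

\begin{lemma}[Needles from eigenspaces]\label{lem:needles}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\cS_k\subseteq\cX$, let $\mathcal J$ be a nonempty subset of
$\{0,\ldots,\min\{k,d-k\}\}$, and put $\tau=\sum_{j\in\mathcal J}\tau_{k,j}$.
There is a $(\tau\min_{j\in\mathcal J}m_j,\ \tau)$-needle family.
\item[(b)] If $\cX=\{0,1\}^d\setminus\{0\}$, there is an
$(m_j,\tau_j^\star)$-needle family for every $1\le j\le d/2$.
\end{enumerate}
\end{lemma}

\noindent
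Appendix~\ref{app:certificates} proves all three statements of this section.

\section{Minimax regret for binary and count fingerprints}

\subsection{Exact constants for sparse fingerprints}

\begin{theorem}[Regret staircase]\label{thm:staircase}
Fix $B,\sigma>0$, an integer $J\ge0$, and $0<\eta<1/2$. Let $d\to\infty$, with
$J<k=d^{o(1)}$ and
\[
  \cS_k\subseteq\cX\subseteq\{x\in\N^d:1\le|x|\le k\}.
\]
If $d^{J+\eta}\le T\le d^{J+1-\eta}$, then
\[
  \gamma_T\sim\frac T2\log\Bigl(1+\frac{\rho_{k,J}}{\sigma^2}\Bigr),\qquad
  r_T\sim B\sqrt{\rho_{k,J}},\qquad
  R_T\sim BT\sqrt{\rho_{k,J}}.
\]
If $d^{J+\eta}\le\sqrt n\le d^{J+1-\eta}$, then
\[
  \cE_n\sim\frac{B\sigma}2\sqrt{\frac{\rho_{k,J}}n}.
\]
\end{theorem}

\noindent\emph{Proof sketch.}
Truncating~\eqref{eq:expansion} after order $J$ gives a
$(d^{J+o(1)},\rho_{k,J})$-splitting. The eigenspaces above level $J$ give a
needle family with $m\asymp d^{J+1}$ and $\tau\ge\rho_{k,J}-o(1)$. The budget
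lies strictly between these two dimensions, so the bounds in
Propositions~\ref{prop:upper} and~\ref{prop:lower} have the same leading terms.
Appendix~\ref{app:staircase} gives the parameter choices.

\begin{remark}[Counts and noise]
The weight $k$ may be constant or may grow. In either case, binary and count
fingerprints have the same limits. The limiting regret is also the same for
every fixed positive noise level.
\end{remark}

\subsection{All horizons on the Boolean cube}

Define
\[
  \Lambda(d,T)=\max_{1\le j\le d/2}\min\{m_j,\ T\tau_j^\star\},
\]
which is explicit by~\eqref{eq:mult} and~\eqref{eq:theta}.

\begin{theorem}[Information gain and regret on the cube]\label{thm:cube}
Let $\cX=\{0,1\}^d\setminus\{0\}$ and $B=\sigma=1$. All constants below are
absolute.
\begin{enumerate}
\item[(a)] For every $d\ge3$ and $T\ge1$, with $\Lambda=\Lambda(d,T)$,
\[
  c\Lambda\le\gamma_T\le C\Lambda\log^7(eT),\qquad
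  c\sqrt{T\Lambda}\le Tr_T\le R_T\le C\sqrt{T\Lambda}\,\log^5(eT).
\]
\item[(b)] Suppose that $d\ge d_0$ and $\log T\le d^{1/3}$. Let $J$ be the least
$j\ge1$ with $2^j\binom dj\ge T$. Then
\[
  \gamma_T\asymp T2^{-J},\qquad r_T\asymp2^{-J/2},\qquad R_T\asymp T2^{-J/2}.
\]
\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch.}
Lemma~\ref{lem:needles}(b) gives the lower bounds. In the range of part~(b),
sets of size about $d^{2/3}$ satisfy $\tau_{k,J}\asymp2^{-J}$. For the upper
bound we truncate at order $J-5$. This costs a constant factor in residual
variance and saves enough dimension to pay for a union bound over the cube.
Beyond that range, $d$ is polylogarithmic in $T$, and each weight can be treated
separately. The complete argument is in Appendix~\ref{app:cube}.

\begin{corollary}[Quasi-polynomial query complexity]\label{cor:queries}
In the setting of Theorem~\ref{thm:cube}, let $d$ be sufficiently large and
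$2^{-d^{1/4}}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is
absolute. The least $T$ with $r_T\le\varepsilon$ lies between two numbers of the
form
\[
  2^j\binom dj,\qquad j=2\log_2(1/\varepsilon)+O(1).
\]
For fixed $\varepsilon$ and $d\to\infty$, it equals
$d^{2\log_2(1/\varepsilon)+O(1)}$.
\end{corollary}

\noindent
Indeed, $r_T$ is nonincreasing, and Theorem~\ref{thm:cube}(b) gives
$r_T\asymp2^{-j/2}$ at $T=2^j\binom dj$ for $1\le j\le3d^{1/4}$.

\section{Real-valued fingerprints and mixed smoothness}\label{sec:real}

In this section $d$ is fixed, and constants may depend on $d$ and $\cX$. Let
$H^1_{\mathrm{mix}}([0,M]^d)$ be the $d$-fold Hilbert tensor product of
$H^1[0,M]$. Its members have a square-integrable weak derivative
$\prod_{i\in U}\partial_i f$ for every $U\subseteq[d]$.

\begin{theorem}[The Tanimoto function space]\label{thm:rkhs}
Let $\cX\subseteq[0,M]^d\setminus\{0\}$ be compact, and let
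$W(x,y)=e^{-|x\vee y|}$. There are $c,C>0$ such that
\[
  cW\preceq K\preceq CW\quad\text{on }\cX.
\]
Hence $\cH_K$ is the space of restrictions to $\cX$ of functions in
$H^1_{\mathrm{mix}}([0,M]^d)$, with equivalent norms. In particular, $\cH_K$ is
dense in $C(\cX)$.
\end{theorem}

\noindent\emph{Proof sketch.}
Associate with coefficients $(\alpha_x)$ the cumulative function
$h(z)=\sum_{x\le z}\alpha_x$. The quadratic form of $W$ is a weighted squared
$L^2$ norm of $h$. A continuous version of the MinHash representation expresses
the quadratic form of $K$ as an energy of $h$ under changes of one coordinate.
Since $h$ vanishes near the origin, a Poincar\'e inequality compares the two.
Appendix~\ref{app:rkhs} contains the proof.

\begin{theorem}[Rates in fixed dimension]\label{thm:real}
Let $\cX$ be as in Theorem~\ref{thm:rkhs}, with nonempty interior, and let
$B=\sigma=1$. As $T,n\to\infty$,
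\[
  \gamma_T\asymp\sqrt T\,(\log T)^{d-1},\qquad
  \cE_n\asymp n^{-2/3}(\log n)^{2(d-1)/3},
\]
and
\[
  cT^{3/4}(\log T)^{(d-1)/2}\le Tr_T\le R_T
  \le CT^{3/4}(\log T)^{(d-1)/2+1/4}.
\]
\end{theorem}

\noindent
Appendix~\ref{app:real} builds both certificates from a hyperbolic cross of
trigonometric functions.

\begin{remark}[Unbounded range of scales]
Some restriction on the range of $|x|$ is necessary. We always have
$K(x,z)\le\min\{|x|/|z|,|z|/|x|\}$. If $\cX$ contains $N$ points whose masses
successively double, then the uniform measure on them and $P=K$ form an
$(N/3,1)$-needle family. Letting $N\to\infty$ in
Proposition~\ref{prop:lower}(ii) gives $r_T\ge B$ for every $T$, both on
$(0,1]^d$ and on $\N^d\setminus\{0\}$.
\end{remark}

\section{Conclusion}

The Tanimoto kernel assigns geometrically decreasing variance to interactions of
increasing order. In high dimension, this makes optimization quasi-polynomial
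and produces a regret staircase with explicit heights. In fixed dimension, the
kernel imposes mixed smoothness of order one, and the regret exponent is $3/4$.

Several finer questions remain. We have not determined the transitions near
$T=d^J$, the exact regret constant on the full cube, or the remaining factor
$(\log T)^{1/4}$ in Theorem~\ref{thm:real}. We also do not know whether the
regret bounds can be attained in time polynomial in $d$ and $T$.

\appendix

\section{Proofs for the exact spectrum}\label{app:spectrum}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
Put $a=|A|$, $a'=|A'|$, and $q=|A\cap A'|$. Give the elements independent
uniform ranks in $[0,1]$. The sets have the same minimum exactly when the
minimum of their union lies in their intersection. Integrating over its rank
gives
\[
  K(A,A')=\int_0^1q(1-t)^{a+a'-q-1}\,dt.
\]
Apply $q(1+u)^{q-1}=\sum_i\binom qi iu^{i-1}$ with $u=t/(1-t)$, and multiply by
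$1+u$. This yields
\[
  q(1-t)^{-q}=\sum_{i=1}^q\binom qi\,i\,t^{i-1}(1-t)^{-i}.
\]
For $i\le\min\{a,a'\}$, the beta integral gives
\[
  \int_0^1i\,t^{i-1}(1-t)^{a+a'-1-i}\,dt=\binom{a+a'-1}{i}^{-1},
\]
which proves~\eqref{eq:expansion}.

For $a\ge i$, let $\phi_{i,a}(t)=(i\,t^{i-1}(1-t)^{2a-1-i})^{1/2}$, an element
of $L^2[0,1]$. Set $\phi_{i,a}=0$ for $a<i$. The last display shows that $K_i$
is the Gram kernel of
\[
  A\longmapsto\bigl(\one\{S\subseteq A\}\,\phi_{i,|A|}\bigr)_{|S|=i}.
\]
This proves positive semidefiniteness. There are $\binom Ni$ coordinates, and
each lies in the span of at most $k$ functions. This proves the rank bound.

Finally, for $1\le i\le a$,
\[
  \rho_{a,i-1}-\rho_{a,i}=\frac{a}{2a-i}\,\rho_{a,i-1}
  =\binom ai\Big/\binom{2a-1}i=K_i(A,A).
\]
The sum over $i>J$ telescopes, and each factor in~\eqref{eq:rho} is at most
$1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
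Equations~\eqref{eq:johnson} and~\eqref{eq:expansion} give~\eqref{eq:theta}.
Every summand is nonnegative, and the summand $i=k$ is positive.

Write $(u)_j=u(u-1)\cdots(u-j+1)$. We have
\[
  \binom{d-2j}{k-j}\Big/\binom dk=\frac{(k)_j(d-k)_j}{(d)_{2j}}.
\]
By~\eqref{eq:mult}, the term $i=j$ therefore contributes
\[
  \frac{\binom kj}{\binom{2k-1}j}\cdot\frac{(d-k)_j}{(d-j+1)_j}
\]
to $\tau_{k,j}$. The first fraction is $\rho_{k,j-1}-\rho_{k,j}$. In the second,
every numerator factor is at least $d-k-j+1$, and every denominator factor is at
most $d-j+1$. This proves the lower bound in~\eqref{eq:tau}.

For the upper bound, $K$ and $\sum_{i\ge j}K_i$ act identically on $V_{k,j}$.
The latter matrix is positive semidefinite and has trace
$\binom dk\rho_{k,j-1}$.
\end{proof}

\section{Proofs for the spectral certificates}\label{app:certificates}

\subsection{Proof of Proposition~\ref{prop:upper}}

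Let $g_1\ge g_2\ge\cdots$ be the eigenvalues of the Gram matrix of $T$ points.
Its trace is $T$. Weyl's inequality bounds $g_{D+i}$ by the $i$th eigenvalue of
the Gram matrix of $K''$. Hence
\begin{equation}\label{eq:tail}
  g_1\le T,\qquad \sum_{i>D}g_i\le T\rho.
\end{equation}

\paragraph{Part (i).}
The first inequality follows from~\eqref{eq:tail} and concavity of the
logarithm. For the second, write
\[
  \log\det(I+G/\lambda)
  =\int_0^{1/\lambda}\sum_i\frac{ug_i}{1+ug_i}\,\frac{du}u.
\]
The sum is at most $D+uT\rho$ for every splitting, so it is at most
$\Gamma(uT)$. Substitute $t=uT$.

\paragraph{Part (ii).}
For a design of size $n$, let $\kappa_i$ be the eigenvalues of $G/n$. Estimate
the vector of function values by applying $G(G+n\lambda I)^{-1}$ to the
observations. The true vector equals $G^{1/2}w$ for some $\|w\|_2\le B$, so the
risk is at most
\[
  B^2\max_i\frac{\lambda^2\kappa_i}{(\kappa_i+\lambda)^2}
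  +\frac{\sigma^2}n\sum_i\frac{\kappa_i^2}{(\kappa_i+\lambda)^2}
  \le\frac{\lambda B^2}4+\frac{\sigma^2}n\Bigl(D+\frac\rho{4\lambda}\Bigr).
\]
We used $(\kappa+\lambda)^2\ge4\kappa\lambda$ and~\eqref{eq:tail}. Taking the
infimum over $\lambda>0$ proves the claim.

\paragraph{Ridge identities for parts (iii) and (iv).}
Fix a design $X=(x_1,\ldots,x_t)$ and $\lambda>0$. Put
$k_X(x)=(K(x_i,x))_{i\le t}$, $f_X=(f(x_i))_{i\le t}$, and
\[
  w(x)=(G+\lambda I)^{-1}k_X(x),\qquad s_X(x)^2=1-k_X(x)^\top w(x).
\]
The ridge estimate is $\widehat f_X(x)=\bar f_X(x)+w(x)^\top\xi$, where
$\bar f_X(x)=w(x)^\top f_X$. Direct expansion shows that
\[
  s_X(x)^2=\min_{w\in\R^t}\Bigl\{
  \Bigl\|K(x,\cdot)-\sum_iw_iK(x_i,\cdot)\Bigr\|_K^2+\lambda\|w\|_2^2\Bigr\},
\]
with minimizer $w(x)$. Thus $s_X(x)\le1$, adding points cannot increase
$s_X(x)$, and
\begin{equation}\label{eq:ridge}
  |f(x)-\bar f_X(x)|\le Bs_X(x),\qquad \|w(x)\|_2^2\le s_X(x)^2/\lambda.
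\end{equation}

The \emph{greedy design} on a finite set $\cX'\subseteq\cX$ repeatedly adds a
maximizer of $s_X$ over $\cX'$. It does not use the observations. Let $s_t$ be
the maximum at step $t$. Schur complements give
$\sum_{t\le n}\log(1+s_t^2/\lambda)=\log\det(I+G/\lambda)$. Also
$\log(1+s_t^2/\lambda)\ge s_t^2/(\lambda+1)$. After $n$ steps, monotonicity
therefore gives
\begin{equation}\label{eq:greedy}
  \max_{x\in\cX'}s_X(x)^2\le\frac{2(\lambda+1)\gamma_n(\lambda)}n.
\end{equation}

\paragraph{Part (iii).}
Take $\lambda=\beta\ge1$, and start with all points active. In phase
$i=0,1,\ldots$, query a greedy design of size $2^i$ on the active set. Compute
$\widehat f$ from that phase alone. With $v_i^2=4\beta\gamma_T(\beta)/2^i$,
discard every point whose estimate is more than $6v_i$ below the largest active
estimate. Stop after $T$ queries.

Condition on the earlier phases. In a completed phase, \eqref{eq:ridge}
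and~\eqref{eq:greedy} bound the bias at an active point by $v_i$. The noise term
exceeds $\sqrt2v_i$ in absolute value with probability at most
$2e^{-\beta}\le1/(|\cX|T)$. Hence all estimates in that phase have error at most
$3v_i$, except with probability $1/T$.

If no phase fails, a maximizer of $f$ remains active, and every survivor of
phase $i$ has regret at most $12v_i$. It follows that
\[
  R_T\le2+\sum_{i:\,2^i\le T}12\cdot2^{i+1}v_i+2(1+\log_2T).
\]
The sum is $O(\sqrt{T\beta\gamma_T(\beta)})$. The other terms are absorbed
because $\beta\gamma_T(\beta)\ge\frac\beta2\log(1+1/\beta)\ge\frac14$.

\paragraph{Part (iv).}
Query a greedy design of size $n$ on $\cX$, and let $s^2$ be the right-hand side
of~\eqref{eq:greedy}. Then perform $L$ rounds. In round $\ell$, let $X_\ell$ be
the entire design so far, choose a maximizer $z_\ell$ of $\widehat f_{X_\ell}$,
and query it $\lambda$ times. Finally, recommend a uniformly random $z_\ell$.

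We first control the noise despite adaptivity. Index the noise variables by
time. For each fixed sequence $(z_1,\ldots,z_{\ell-1})$ and each $x$, the
corresponding variable $w(x)^\top\xi$ is centered Gaussian with variance at most
$\sigma^2/\lambda$. There are at most $L|\cX|^L$ such variables. Their maximum
absolute value $\nu$ satisfies
\[
  \E\nu\le\sigma\sqrt{2\log(2L|\cX|^L)/\lambda},
\]
and $\nu$ bounds the noise term along the sequence actually chosen.

Next, put $e_\ell=f(z_\ell)-\bar f_{X_\ell}(z_\ell)$. We use the ridge potential
$Q(X)=f_X^\top(G+\lambda I)^{-1}f_X$; compare \citet{zhdanov2013}. Since
$f_X=G^{1/2}w$ with $\|w\|_2\le B$, we have $0\le Q(X)\le B^2$. When $\lambda$
copies of $z_\ell$ are appended, the new Schur complement is
$s_{X_\ell}(z_\ell)^2\one\one^\top+\lambda I$ and the residual vector is
$e_\ell\one$. Thus $Q$ increases by
\[
  \frac{e_\ell^2}{1+s_{X_\ell}(z_\ell)^2}\ge\frac{e_\ell^2}2.
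\]
Consequently, $\sum_\ell e_\ell^2\le2B^2$ on every sample path.

For a maximizer $x^\star$ of $f$, \eqref{eq:ridge} gives
\[
  f(x^\star)\le\widehat f_{X_\ell}(x^\star)+Bs+\nu
  \le\widehat f_{X_\ell}(z_\ell)+Bs+\nu
  \le f(z_\ell)+|e_\ell|+Bs+2\nu.
\]
Average over $\ell$, use $L^{-1}\sum_\ell|e_\ell|\le B\sqrt{2/L}$, and take
expectations. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Draw $N$ independent points from $\mu$, and let $P_N$ be their Gram matrix under
$P$. By~\eqref{eq:needle}, some realization has all diagonal entries equal to
$\tau$ and satisfies
\begin{equation}\label{eq:flat}
  \|P_N-\tau I\|_F^2\le N^2\tau^2/m.
\end{equation}
The Gram matrix $G$ of the same points under $K$ satisfies $G\succeq P_N$.

\paragraph{Part (i).}
For $u\ge0$, Taylor's theorem gives
\[
  \log(1+u/\sigma^2)\ge\log(1+\tau/\sigma^2)
  +\frac{u-\tau}{\sigma^2+\tau}-\frac{(u-\tau)^2}{2\sigma^4}.
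\]
Take $N=T$ and sum over the eigenvalues of $P_T$. The linear terms cancel
because the trace is $T\tau$. Now apply~\eqref{eq:flat}.

\paragraph{Part (ii).}
Draw $z\sim\mu$ and let $f_z=bP(z,\cdot)/\sqrt\tau$. Then
\[
  \|f_z\|_K\le\|f_z\|_P=b,\qquad f_z(z)=b\sqrt\tau,\qquad
  \E_zf_z(x)^2\le b^2\tau/m\quad(x\in\cX).
\]
Fix an algorithm. Let $\mathbb P_z$ and $\mathbb P_0$ be the laws of its
transcript and recommendation under $f_z$ and under the zero function. The chain
rule gives
\[
  \E_z\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_z)
  =\frac1{2\sigma^2}\E_{\mathbb P_0}\sum_{t=1}^T\E_zf_z(x_t)^2
  \le\frac{Tb^2\tau}{2\sigma^2m}.
\]
By Pinsker's and Jensen's inequalities, the average total variation distance is
at most $\frac b{2\sigma}\sqrt{T\tau/m}$.

Let $h_z=\min\{|f_z|,b\sqrt\tau\}$. The regret under $f_z$ is at least
$b\sqrt\tau-h_z(\widehat x)$. Under $\mathbb P_0$, the recommendation is
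independent of $z$, so $h_z(\widehat x)$ has mean at most $b\sqrt{\tau/m}$.
Since $0\le h_z\le b\sqrt\tau$, passing to $\mathbb P_z$ increases this mean by
at most $b\sqrt\tau$ times the average total variation distance.

\paragraph{Part (iii).}
We have $\tau\le1$, and hence $\log(1+\tau)\ge\tau\log2$. Apply part~(i) at
$T'=\min\{T,\lfloor m/\tau\rfloor\}$ to obtain
\[
  \gamma_T\ge\gamma_{T'}\ge\Bigl(\frac{\log2}2-\frac14\Bigr)T'\tau,
  \qquad T'\tau\ge\min\{T\tau,m/2\}.
\]
For regret, use part~(ii) with $b=\min\{1,\frac14\sqrt{m/(T\tau)}\}$. The factor
in parentheses is at least $1-2^{-1/2}-1/8>0$.

\paragraph{Part (iv).}
By~\eqref{eq:flat}, at most $N^2/(\delta^2m)$ eigenvalues of $P_N$ are below
$(1-\delta)\tau$. Thus $G$ has $p\ge N(1-N/(\delta^2m))\ge N/2$ eigenvalues that
are at least $(1-\delta)\tau$. The attainable value vectors
$\{G^{1/2}w:\|w\|_2\le B\}$ therefore contain a $p$-dimensional ball of squared
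radius $(1-\delta)B^2\tau$.

Form a design of size $n$ by repeating each point $\lfloor n/N\rfloor$ or
$\lceil n/N\rceil$ times. Give the estimator extra observations, so that it has
$\lceil n/N\rceil$ at each point. The sample means are sufficient and have
variance $v=\sigma^2/\lceil n/N\rceil$. By assumption,
\[
  pv\le\sigma^2N^2/n\le(1-\delta)B^2\tau.
\]
Pinsker's bound gives a worst-case squared error of at least
$(\frac12-o(1))pv$ for the value vector. Each coordinate has weight at least
$\lfloor n/N\rfloor/n$ in the regression loss. The risk is therefore at least
$(\frac12-o(1))\sigma^2p/n$. \qed

\subsection{Proof of Lemma~\ref{lem:needles}}

Choose an orthonormal basis of $V_{k,j}$ for each $j\in\mathcal J$. For a basis
vector $u\in V_{k,j}$, define
\[
  e_u=\theta_{k,j}^{-1/2}\sum_{z\in\cS_k}u(z)K(z,\cdot).
\]
These functions are orthonormal in $\cH_K$, and $e_u=\sqrt{\theta_{k,j}}\,u$ on
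$\cS_k$. Put $P(x,y)=\sum_ue_u(x)e_u(y)$ and let $\mu$ be uniform on $\cS_k$.
Bessel's inequality gives $P\preceq K$.

The projection onto $V_{k,j}$ commutes with permutations of $[d]$, so its
diagonal is constant and equal to $m_j/\binom dk$. Hence $P(z,z)=\tau$ on
$\cS_k$. By orthogonality, for every $x\in\cX$,
\begin{equation}\label{eq:needle-calc}
  \E_{z\sim\mu}P(x,z)^2
  =\sum_{j\in\mathcal J}\frac{\tau_{k,j}}{m_j}\sum_{u\in V_{k,j}}e_u(x)^2
  \le P(x,x)\max_{j\in\mathcal J}\frac{\tau_{k,j}}{m_j},
\end{equation}
where the inner sum runs over the chosen basis. Since $P(x,x)\le1$ and
$\tau_{k,j}\le\tau$, this proves~(a).

For~(b), take $\mathcal J=\{j\}$ and choose $k$ with
$\tau_{k,j}=\tau_j^\star$. For any weight $k'$, the linear map
$u\mapsto e_u|_{\cS_{k'}}$ commutes with permutations. By Schur's lemma, its
image lies in $V_{k',j}$, and it is zero if $j>\min\{k',d-k'\}$. In the nonzero
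case, the matrix of $P$ on $\cS_{k'}$ has range in $V_{k',j}$ and is dominated
by the matrix of $K$. Its trace is therefore at most $m_j\theta_{k',j}$. Its
diagonal is constant by permutation invariance, so
$P(x,x)\le\tau_{k',j}\le\tau_j^\star$ on $\cS_{k'}$. Substitution
in~\eqref{eq:needle-calc} proves~(b). \qed

\section{Proofs for binary and count fingerprints}

\subsection{Proof of Theorem~\ref{thm:staircase}}\label{app:staircase}

Write $\rho=\rho_{k,J}$. Since $\rho\ge\rho_{J+1,J}>0$, additive errors of order
$o(1)$ in $\rho$ are also relative errors of order $o(1)$.

\paragraph{Step 1: a splitting.}
Represent a count vector $x$ by the set
$\{(i,l):1\le l\le x_i\}\subseteq[d]\times[k]$. This set has size $|x|$, and the
representation preserves $K$. Lemma~\ref{lem:expansion} gives a
$(D,\rho)$-splitting with
\[
  D=k\sum_{i=1}^J\binom{dk}i\le d^{J+o(1)}.
\]
Also $\log|\cX|\le k\log(d+1)=d^{o(1)}$.

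\paragraph{Step 2: upper bounds.}
In the stated ranges, $D\log(1+T/\sigma^2)=o(T)$ and $D=o(\sqrt n)$.
Proposition~\ref{prop:upper}(i) and~(ii) give the upper bounds on $\gamma_T$ and
$\cE_n$.

For regret, apply Proposition~\ref{prop:upper}(iv) with
\[
  n_0=\lceil d^{J+2\eta/3}\rceil,\qquad
  \lambda=\lceil d^{\eta/3}\rceil,\qquad L=\lceil d^{\eta/6}\rceil.
\]
By Proposition~\ref{prop:upper}(i),
\[
  \frac{2(\lambda+1)\gamma_{n_0}(\lambda)}{n_0}
  \le\frac{(\lambda+1)D\log(1+n_0)}{n_0}+\Bigl(1+\frac1\lambda\Bigr)\rho
  =\rho+o(1).
\]
The other two terms in part~(iv) tend to zero. Thus $n_0+L\lambda=o(T)$ queries
give expected simple regret at most $B\sqrt\rho+o(1)$. Querying the
recommendation in all remaining rounds gives $R_T\le BT\sqrt\rho+o(T)$.

\paragraph{Step 3: a needle family.}
For large $d$, we have $k\le d/3$. Put $w_j=\rho_{k,j-1}-\rho_{k,j}$, so that
$\sum_jjw_j=\sum_{j\ge0}\rho_{k,j}\le2$. By~\eqref{eq:tau} and Bernoulli's
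inequality,
\[
  \tau:=\sum_{j=J+1}^k\tau_{k,j}
  \ge\sum_{j=J+1}^kw_j\Bigl(1-\frac{jk}{d-k}\Bigr)
  \ge\rho-\frac{2k}{d-k}=\rho-o(1).
\]
For $J<j\le k$, \eqref{eq:mult} gives $m_j\ge\frac12\binom d{J+1}$.
Lemma~\ref{lem:needles}(a) therefore gives an $(m,\tau)$-needle family with
$m=\frac\tau2\binom d{J+1}\asymp d^{J+1}$.

\paragraph{Step 4: lower bounds.}
Since $T=o(m)$, Proposition~\ref{prop:lower}(i) gives the lower bound on
$\gamma_T$. Part~(ii), with $b=B$, gives $r_T\ge B\sqrt\rho-o(1)$. Together with
$Tr_T\le R_T$ and Step~2, this determines both regrets.

For regression, fix $\delta\in(0,1)$ and take
$N=\lfloor(B/\sigma)\sqrt{(1-\delta)\tau n}\rfloor$. Then $N\asymp\sqrt n$ and
$N=o(m)$. Part~(iv) gives
\[
  \cE_n\ge(1-o(1))\frac{B\sigma}2\sqrt{\frac{(1-\delta)\rho}n}.
\]
Let $\delta\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:cube}}\label{app:cube}

\paragraph{Step 1: lower bounds.}
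For $d\ge3$ and $1\le j\le d/2$, we have $m_j\ge2$. Lemma~\ref{lem:needles}(b)
and Proposition~\ref{prop:lower}(iii) give the lower bounds in~(a).

Assume now the conditions of~(b), with $d_0$ sufficiently large. The inequality
$2^j\binom dj\ge(2d/j)^j$ at $j=\lfloor d^{1/3}\rfloor$ shows that $J$ exists
and $J\le d^{1/3}$. Take $k=\lceil d^{2/3}\rceil$. Then
\[
  \rho_{k,J-1}-\rho_{k,J}
  \ge2^{-J}\prod_{l=1}^{J-1}\Bigl(1-\frac lk\Bigr)
  \ge2^{-J}\Bigl(1-\frac{J^2}{2k}\Bigr)\ge2^{-J-1}.
\]
Moreover, $(1-k/(d-J+1))^J\ge(1-2d^{-1/3})^{d^{1/3}}\ge e^{-3}$.
Thus~\eqref{eq:tau} gives $\tau_J^\star\ge e^{-3}2^{-J-1}$. Since
$m_J\ge\frac12\binom dJ\ge T2^{-J-1}$, we conclude that
\begin{equation}\label{eq:Lambda}
  \Lambda(d,T)\ge e^{-3}\,T2^{-J-1}.
\end{equation}
The lower bounds in~(b) follow.

\paragraph{Step 2: upper bounds in~(b).}
If $J\le5$, use $\gamma_T\le T/2$ and $R_T\le2T$. Otherwise,
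truncate~\eqref{eq:expansion} at order $J-5$. For $i\le J$, we have
$\binom d{i-1}\le2d^{-2/3}\binom di$. Minimality of $J$ gives
$\binom d{J-1}<T2^{1-J}$. We obtain a splitting with $\rho=2^{5-J}$ and
\[
  D\le2d\binom d{J-5}\le64\,d^{-5/3}\,T2^{-J}.
\]
Here $\beta=1+\log(|\cX|T)\le2d$ and $\log(1+T)\le2d^{1/3}$. For
$\lambda\in\{1,\beta\}$, Proposition~\ref{prop:upper}(i) gives
\[
  2\lambda\gamma_T(\lambda)\le\lambda D\log(1+T)+T\rho\le CT2^{-J}.
\]
The case $\lambda=1$ bounds $\gamma_T$. The case $\lambda=\beta$ and
Proposition~\ref{prop:upper}(iii) bound $R_T$. This proves~(b).
By~\eqref{eq:Lambda}, it also proves the upper bounds of~(a) in this range.

\paragraph{Step 3: the remaining range.}
If $d<d_0$ or $\log T>d^{1/3}$, then $d\le C\log^3(eT)$. Let
$K^\circ(x,y)=K(x,y)\one\{|x|=|y|\}$. Cauchy--Schwarz over the $d$ possible
weights gives $K\preceq dK^\circ$.

Decompose each block of $dK^\circ$ into its eigenspaces. Place in $K'$ the
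components with $j=0$ or $m_j\le T\tau_j^\star$, and place the others in $K''$.
This splitting shows that
\[
  \Gamma(T)\le d+d\sum_{1\le j\le d/2}\min\{m_j,T\tau_j^\star\}\le Cd^2\Lambda.
\]
The last inequality uses $\Lambda\ge2/3$, which follows from $m_1=d-1$ and
$\tau_{1,1}=1-1/d$. Since $\Gamma$ is nondecreasing and $\Gamma(t)\le t$,
Proposition~\ref{prop:upper}(i) gives
\[
  \gamma_T\le\tfrac12\bigl(1+\Gamma(T)\log T\bigr)\le C\Lambda\log^7(eT).
\]
Finally, $\gamma_T(\beta)\le\gamma_T(1)$ and $\beta\le C\log^3(eT)$.
Proposition~\ref{prop:upper}(iii) gives the regret bound. \qed

\section{Proofs for real-valued fingerprints}

\subsection{Proof of Theorem~\ref{thm:rkhs}}\label{app:rkhs}

Choose $0<a\le M$ with $|x|\ge a$ on $\cX$. For finitely supported coefficients
$(\alpha_x)_{x\in\cX}$, define
\[
  h(z)=\sum_x\alpha_x\one\{x\le z\},\qquad z\in\R_+^d.
\]
Then $h(z)=0$ when $|z|<a$. Also, $h$ is unchanged when a coordinate larger than
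$M$ is replaced by $M$. All constants below are independent of $\alpha$.

\paragraph{Step 1: the two quadratic forms.}
Integrating one coordinate at a time gives, for $w\ne0$,
\[
  \int_{z\ge w}e^{-|z|}\,dz=e^{-|w|},\qquad
  d!\int_{z\ge w}|z|^{-d-1}\,dz=\frac1{|w|}.
\]
The first identity shows that $\alpha^\top W\alpha=\int h(z)^2e^{-|z|}dz$. Let
$z^{i\to s}$ denote $z$ with coordinate $i$ replaced by $s$. For
$0\le s\le z_i$,
\[
  \one\{x\le z\}-\one\{x\le z^{i\to s}\}=\one\{x\le z,\ s<x_i\}.
\]
Multiply this identity for $x$ and $y$, integrate over $s\in[0,z_i]$, and sum
over $i$. The result is $|x\wedge y|\,\one\{x\vee y\le z\}$. The second integral
identity now yields
\begin{equation}\label{eq:energy}
  \alpha^\top K\alpha
  =d!\sum_{i=1}^d\int_{\R_+^d}\int_0^{z_i}
  \frac{\bigl(h(z)-h(z^{i\to s})\bigr)^2}{|z|^{d+1}}\,ds\,dz.
\end{equation}

For $U\subseteq[d]$, let $\Omega_U$ be the region where $z_i\ge M$ exactly for
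$i\in U$. On this region, $h$ depends only on the coordinates outside $U$. Let
$A_U$ be the integral of $h^2$ over those coordinates, each ranging over
$[0,M)$. For $U=[d]$, this means $A_U=h(M,\ldots,M)^2$. Integrating out the
coordinates in $U$ gives
\begin{equation}\label{eq:faces}
  \alpha^\top W\alpha\asymp\sum_UA_U\asymp\int_{[0,2M]^d}h(z)^2\,dz.
\end{equation}

\paragraph{Step 2: the upper comparison.}
The integrand in~\eqref{eq:energy} vanishes for $s\ge M$. For $s<M$, use
$(u-v)^2\le2u^2+2v^2$, and integrate out $z_i\in[s,\infty)$ in the second term.
We obtain
\[
  \alpha^\top K\alpha\le
  C\int\frac{h(z)^2}{|z|^{d+1}}\,dz
  +C\sum_{i=1}^d\int_{z_i<M}\frac{h(z)^2}{|z|^d}\,dz.
\]
On $\Omega_\varnothing$, both weights are bounded wherever $h\ne0$. For
$U\ne\varnothing$, the integral of $|z|^{-q}$ over $z_U\in[M,\infty)^U$ is
uniformly bounded whenever $q>|U|$. This condition holds in the first term
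because $|U|\le d$. It holds in the second because $i\notin U$. Therefore
$\alpha^\top K\alpha\le C\sum_UA_U$, and~\eqref{eq:faces} gives $K\preceq CW$.

\paragraph{Step 3: the lower comparison.}
Let $Z$ and $S$ be independent and uniform on $[0,2M]^d$ and $[0,a/d)^d$,
respectively. Put $Z^{(i)}=(S_1,\ldots,S_i,Z_{i+1},\ldots,Z_d)$. Since
$h(Z^{(d)})=0$, telescoping and Cauchy--Schwarz give
\[
  \E\,h(Z)^2\le d\sum_{i=1}^d\E\bigl(h(Z^{(i-1)})-h(Z^{(i)})\bigr)^2.
\]
The $i$th pair of points is described by $d+1$ variables: their $d-1$ common
coordinates and their two values in coordinate $i$. These variables have a
bounded joint density. Both points lie in $[0,2M]^d$, where
$|z|^{-d-1}\ge(2Md)^{-d-1}$. Split the expectation according to which value of
coordinate $i$ is larger. Each part is at most a constant times the $i$th term
of~\eqref{eq:energy}. Thus $\E\,h(Z)^2\le C\alpha^\top K\alpha$,
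and~\eqref{eq:faces} gives $cW\preceq K$.

\paragraph{Step 4: the function space.}
We have $W(x,y)=\prod_i\min\{e^{-x_i},e^{-y_i}\}$. The Brownian kernel
$\min\{u,v\}$ on $[e^{-M},1]$ has RKHS $H^1[e^{-M},1]$. After the change of
variable $u=e^{-x}$, each factor of $W$ therefore has RKHS $H^1[0,M]$, with an
equivalent norm. Taking tensor products and restricting to $\cX$ identifies
$\cH_K$. This space contains all polynomials, so it is dense in $C(\cX)$. \qed

\subsection{Proof of Theorem~\ref{thm:real}}\label{app:real}

\paragraph{Step 1: trigonometric comparison.}
For $p\in\mathbb Z^d$, put $\langle p\rangle=\prod_i(1+|p_i|)$. For $\omega>0$,
define
\[
  F_\omega(x,y)=\sum_{p\in\mathbb Z^d}\langle p\rangle^{-2}
  \cos\bigl(2\pi p\cdot(x-y)/\omega\bigr).
\]
This is a product of one-dimensional kernels, each having the $\omega$-periodic
$H^1$ functions as its RKHS. Such functions restrict to $H^1[0,M]$. For
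$\omega=2M$, even reflection shows that every member of $H^1[0,M]$ arises this
way. The comparison theorem in one dimension and the Schur product theorem give
$F_\omega\preceq C_\omega W$ and $W\preceq CF_{2M}$ on $[0,M]^d$.

Choose $\omega$ so that $\cX$ contains an axis-parallel cube of side $\omega$.
Theorem~\ref{thm:rkhs} then gives constants $c_1,C_1>0$ with
\begin{equation}\label{eq:trig}
  c_1F_\omega\preceq K\preceq C_1F_{2M}\quad\text{on }\cX.
\end{equation}

\paragraph{Step 2: the certificates.}
For $u\ge2$, let $\cC_u=\{p:\langle p\rangle\le u\}$. The standard count of a
hyperbolic cross \citep{dung2018}, followed by summation over dyadic shells,
gives
\[
  |\cC_u|\asymp u(\log u)^{d-1},\qquad
  \sum_{p\notin\cC_u}\langle p\rangle^{-2}\le C\frac{(\log u)^{d-1}}u.
\]
Each cosine term is positive semidefinite and has rank at most two. Splitting
the upper bound in~\eqref{eq:trig} at $\cC_u$ gives a splitting with
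\begin{equation}\label{eq:real-split}
  D\le Cu(\log u)^{d-1},\qquad \rho\le C(\log u)^{d-1}/u.
\end{equation}

For the needle family, let $\mu$ be uniform on the chosen cube, and put
\[
  P(x,y)=c_1u^{-2}\sum_{p\in\cC_u}\cos\bigl(2\pi p\cdot(x-y)/\omega\bigr).
\]
Then $0\preceq P\preceq c_1F_\omega\preceq K$. Because $\cC_u$ is symmetric, the
cosines may be replaced by complex exponentials. These are orthonormal in
$L^2(\mu)$, so $\E_zP(x,z)^2=c_1^2u^{-4}|\cC_u|$ for every $x$. We obtain a
needle family with
\begin{equation}\label{eq:real-needle}
  m=|\cC_u|\asymp u(\log u)^{d-1},\qquad
  \tau=c_1m/u^2\asymp(\log u)^{d-1}/u.
\end{equation}

\paragraph{Step 3: information gain and regret.}
For $t\ge4$, take $u=\sqrt t$ in~\eqref{eq:real-split}. For smaller $t$, use
$\Gamma(t)\le t$. This gives $\Gamma(t)\le C\sqrt t\,(\log(e+t))^{d-1}$ for all
$t>0$. By Proposition~\ref{prop:upper}(i),
\begin{equation}\label{eq:real-gain}
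  \gamma_T(\lambda)\le C\sqrt{T/\lambda}\,(\log(e+T))^{d-1}
  \qquad(\lambda\ge1).
\end{equation}
Taking $u=\sqrt T$ in~\eqref{eq:real-needle} and applying
Proposition~\ref{prop:lower}(iii) gives the matching lower bound on $\gamma_T$
and the stated lower bound on $r_T$.

For the regret upper bound, let $a=\min_{x\in\cX}|x|$. Whenever $\|f\|_K\le1$,
\[
  |f(x)-f(y)|^2\le2-2K(x,y)\le2\|x-y\|_1/a.
\]
Restricting queries to a $T^{-2}$-net of $\cX$ in the $\ell_1$ norm therefore
adds $O(1)$ to the cumulative regret. The net can be chosen with $O(T^{2d})$
points, so $\beta\asymp\log T$ in Proposition~\ref{prop:upper}(iii).
Using~\eqref{eq:real-gain},
\[
  R_T\le C\Bigl(T\beta\sqrt{T/\beta}\,(\log T)^{d-1}\Bigr)^{1/2}
  \le CT^{3/4}(\log T)^{(d-1)/2+1/4}.
\]

\paragraph{Step 4: regression.}
Put $\ell=(\log n)^{d-1}$ and $u=(n/\ell)^{1/3}$.
Proposition~\ref{prop:upper}(ii) and~\eqref{eq:real-split} give
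$\cE_n\le C(\ell/n)^{2/3}$. For the same $u$, \eqref{eq:real-needle} gives
$m\asymp\sqrt{\tau n}\asymp n^{1/3}\ell^{2/3}$. Hence
$N=\lfloor cn^{1/3}\ell^{2/3}\rfloor$, with $c>0$ sufficiently small, satisfies
the conditions of Proposition~\ref{prop:lower}(iv) for $\delta=1/2$. It follows
that $\cE_n\ge c'(\ell/n)^{2/3}$. \qed

\end{document}
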